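# Online Make-to-Order Joint Replenishment with Limited Communication: Tight Inverse Ackermann Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 3-competitive algorithm of Buchbinder, Kimbrel, Levi, Makarychev and Sviridenko for the online make-to-order joint replenishment problem (JRP) selects the contents of an order by simulating the future delay penalties of all items together. We prove that no constant ratio survives if this pooling of information is replaced by a bounded amount of communication per period.

Suppose that each of $N$ items knows its own demands and their entire penalty functions, sees every order, and may broadcast $B$ bits per period. We show that over $T$ periods the optimal randomized competitive ratio, against an oblivious adversary, is
$$\Theta\big(\min\{\sqrt N,\ \alpha(T,B)\}\big),$$
where $\alpha$ is a two-parameter inverse Ackermann function. In particular, if the horizon is unrestricted then the ratio is $\Theta(\sqrt N)$ for every finite $B$. The lower bound holds for deadlines and also for linear penalties. The matching algorithms handle all nondecreasing unbounded penalties, and may pay for empty orders that serve as signals.

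## 1 Introduction

Joint replenishment saves money because many items can share one setup or one truck. The information needed to realize this saving is often dispersed: each item has its own manager, who knows how urgent its backlog is. A classical response is the *can-order* policy [2], in which any item may call an order and every other item decides for itself whether to join. In contrast, the known online algorithms with constant competitive ratio compare the urgency of all items before composing an order. We ask whether their guarantees can be obtained without collecting this information in one place.

The answer has two sides. No fixed communication rate gives a constant ratio, however large the rate is. Over long horizons the ratio is of the same order as if the future penalties were not known at all. On the other hand, for randomized policies this deterioration is extremely slow. It follows the inverse Ackermann function of the horizon, even if the items exchange no messages.

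**The joint replenishment model.** Demands for $N$ items arrive online in discrete periods. An order for a set $S$ of items costs $K_0+\sum_{i\in S}K_i$ and serves all waiting demands for these items. Each demand pays a delay penalty, given by a function that is revealed when the demand arrives. The single-item case is the TCP acknowledgment problem, for which Dooly, Goldman and Scott [9] gave a 2-competitive algorithm. Buchbinder, Kimbrel, Levi, Makarychev and Sviridenko [7] gave a 3-competitive primal-dual algorithm for any number of items, and a deterministic lower bound of 2.64. Bienkowski et al. [4] raised the lower bound to 2.754, and showed that the optimal deterministic ratio for deadlines is 2.

The main difficulty identified in [7] is the choice of the items that are added to an order before they have paid for themselves. The authors point out that simple extensions of the single-item rule fail. They introduce a *simulation step*, which runs all waiting demands forward in time and adds the items that would become urgent first. Some knowledge of future penalties is necessary. In the *non-clairvoyant* model, where only the penalty accrued so far is visible, Le, Umboh and Xie [13] showed that the ratio is $\Theta(\sqrt N)$ even with randomization (see also [10]). Their lower bound does not apply when each item knows its own future penalties.

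Distributed aggregation has been studied on trees whose nodes act on local information [6, 12]. Closer to our setting, Chau, Khonji and Aftab [8] proved an $\Omega(\sqrt N)$ lower bound for deterministic algorithms in a problem where $N$ sources report correlated measurements. To our knowledge, no unbounded lower bound was known for the JRP when the items are clairvoyant and may run an arbitrary randomized protocol of bounded bandwidth.

### 1.1 Our results and techniques

Our main result is a lower bound of $\Omega(\min\{\sqrt N,\alpha(T,B)\})$ for randomized policies in which each item broadcasts at most $B$ bits per period. It holds even if the items share random bits, know $T$, and see the contents of every order. For an unrestricted horizon the bound is $\lfloor\sqrt N\rfloor/8$, whatever the value of $B$.

We match it with two randomized algorithms, of ratios $2\sqrt N+8$ and $5\alpha(T,B)+17$. Neither needs to know $T$. For $B=0$ they are can-order policies, in the sense that an item observes only its own demands and the periods in which orders are opened. Thus, with no restriction on $N$, a bandwidth of $\log^*T$ bits suffices for a constant ratio, while a constant bandwidth does not. For $B=0$ randomization is essential: every deterministic policy then has ratio at least $\min\{\lfloor\sqrt N\rfloor,T\}/2$ for general penalties. These results concern the information that a competitive algorithm needs. They do not affect the constants of the centralized problem.

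The lower bound rests on a tension between time and communication. Given enough periods, the items can find out which of them is the most urgent. We arrange that by then they face a second comparison, which requires far more bits, and then a third, and so on. Each comparison forces either one more joint order or a comparable expense on items that could have waited. The hardness of one comparison comes from the small discrepancy of the greater-than function [5, 15]; we use a variant of the Hilbert matrix distribution of Srinivasan and Yehudayoff [14]. We then repeat the construction on shrinking time scales, as in [4, 7].

The algorithm with ratio $O(\alpha(T,B))$ replaces the simulation step by a search. Random sampling selects a time before which items of expected total cost at most $K_0$ fall due; a budget of $K_0$ plays the same role in [4, 7]. The items locate this time by using the absence of an order as a free signal. Communication through silence is a known idea (see, e.g., [11]), and the recursive search is related to unbounded searching [3] and to other inverse Ackermann constructions such as [1]. Here the search must also stay ahead of the due dates that pass while it runs.

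## 2 Preliminaries

The items are $1,\dots,N$, with costs $K_i\ge0$, and the joint cost is $K_0>0$. A demand $q$ for an item arrives in a period $t_q\in\{1,\dots,T\}$. If it is served in period $s\ge t_q$, it pays $w_q(s)\in[0,\infty]$. The function $w_q$ is nondecreasing, tends to infinity, and is normalized so that $w_q(t_q)=0$. Orders may also be placed after period $T$. We write $\Delta_q(s)=w_q(s+1)-w_q(s)$, with $\Delta_q(s)=\infty$ if $w_q(s+1)=\infty$. A demand that is unserved at the end of period $s$ *accrues* $\Delta_q(s)$ in that period.

Let OPT be the optimal offline cost. A policy is $R$-competitive if its expected cost on every fixed instance is at most $R\cdot\mathrm{OPT}$.

**Policies with bandwidth $B$.** Each item is an agent that knows $N$, $B$, the ordering costs and the current period. When a demand $q$ arrives, its item learns the whole function $w_q$ and the other items learn nothing. After the arrivals, a period consists of $B+2$ steps. In each step, all items simultaneously broadcast one bit.

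- The first $B$ steps are free communication.
- In the next step each item announces whether it *calls* an order. If some item calls, an order is opened at cost $K_0$.
- In the last step each item announces whether it *joins*. If an order is open, each joining item $i$ pays $K_i$ and its waiting demands are served.

An item may call without joining. Its bits may depend on its own demands so far, on all earlier bits, and on a shared random string.

This model includes a central planner who makes all decisions and who, $B$ times per period, puts an arbitrary yes/no question to each item. Indeed, every item can simulate such a planner from the public bits.

**The inverse Ackermann function.** Write $f^{(j)}$ for the $j$-th iterate of $f$. For integers $a\ge2$ define
$$F_0(a)=a+1,\qquad F_{r+1}(a)=F_r^{(a)}(a).$$
Thus $F_1(a)=2a$ and $F_2(a)=a2^a$. The value $F_r(a)$ exceeds $a$ and increases with both $r$ and $a$. For $r\ge1$ it is even, and
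$$F_{r+1}(a)\ \ge\ F_r(F_r(a))\ \ge\ 2F_r(a).\tag{2.1}$$
We set
$$\beta=\max\{B,2\},\qquad \alpha(T,B)=\min\{r\ge1: F_r(\beta)\ge T\}.$$

## 3 Lower Bounds

We begin with the idea. Let $K_0=1$, and consider a group of $k$ items of cost $1/k$, each with one demand. One demand is urgent and the others can wait very long. Suppose that for $a$ periods the items cannot tell which one is urgent. Ordering the whole group during these periods costs 1. Otherwise the urgent item needs a later order, which also costs 1.

We release $k$ such groups at once, on time scales so different that the later orders of different groups cannot be shared. The policy then pays $\Omega(k)$, whereas one order of cost 2 serves all the urgent demands. An item knows its own deadline, so urgency must be relative. Each deadline is placed slightly to the left or to the right of a hidden random point, on a very long grid.

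### 3.1 Description of the Instance

Fix $k\ge2$ with $k^2\le N$. Set $K_0=1$ and $K_i=1/k$ for all $i$. We use $k$ groups of $k$ items, and the remaining items receive no demands.

For a positive integer $d$, a demand of *scale* $d$ has one of two forms. In the deadline version, $w_q(s)=0$ for $s\le t_q+d$ and $w_q(s)=\infty$ afterwards. In the linear version, $w_q(s)=(s-t_q)/d$. We use only two properties common to both. Waiting more than $d$ periods costs at least 1, and waiting $y\le d$ periods costs at most $y/d$.

Let $c=k^2(B+2)$. For integers $a\ge3$ define
$$D(a)=2^{2^{a^2+7}},\qquad G_0(a)=a^2,\qquad G_{r+1}(a)=G_r^{(3D(a))}(a).$$
Each $G_r$ is increasing and satisfies $G_r(a)>a$. The *harmonic distribution* on $\{1,\dots,D\}$ gives $d$ probability $1/(d\,h_D)$, where $h_D=\sum_{j\le D}1/j$.

**A phase with base $b_0\ge c$.** For $\ell=1,\dots,k$:

1. Put $D=D(b_{\ell-1})$, and define the grid $a_x=G_{k-\ell}^{(x)}(b_{\ell-1})$ for $0\le x\le3D$.
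2. Independently draw $z$ uniformly from $\{D+1,\dots,2D\}$, an index $J$ uniformly from $\{1,\dots,k\}$, and $\delta_1,\dots,\delta_k$ from the harmonic distribution on $\{1,\dots,D\}$.
3. Give item $J$ of group $\ell$ an *urgent* demand of scale $a_{z-\delta_J}$. Give every other item $j$ of the group a demand of scale $a_{z+\delta_j}$.
4. Set $b_\ell=a_z$.

All $k^2$ demands arrive in the first period of the phase, and the phase lasts $L=b_k$ periods. An item sees its scale, but is not told whether its demand is urgent.

The instance consists of $k$ independent phases, placed one after another from period 1. Let $c_p=G_k^{(k-p)}(c)$ for $0\le p\le k$. For $p\ge1$, phase $p$ has base $c_p$, and we denote its length by $L_p$.

### 3.2 Analysis

We first bound the horizon and the offline cost. We then show that the items cannot identify the urgent demands in time.

**Lemma 3.1.** *In every phase, $b_0<b_1<\dots<b_k=L$, and the urgent demand of group $\ell$ has scale less than $b_\ell$. Every non-urgent demand has scale at least $L^2$. All scales, as well as $L^2$, are at most $G_k(b_0)$.*

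*Proof.* The first sentence holds because each grid is increasing. On the grid of group $\ell$,
$$G_{k-\ell}(b_\ell)=a_{z+1}\le a_{3D}=G_{k-\ell+1}(b_{\ell-1}).$$
So $G_{k-\ell}(b_\ell)$ is nonincreasing in $\ell$. It starts at $G_k(b_0)$ and ends at $G_0(b_k)=L^2$. Every non-urgent scale of the group is at least $a_{z+1}$, and every scale is at most $a_{3D}$. ∎

In particular, $2L_{p+1}\le L_{p+1}^2\le c_p<L_p$. Hence phases $p,\dots,k$ together last at most $2L_p$ periods.

**Lemma 3.2.** *All arrivals, and all deadlines in the deadline version, occur by period $F_{2k+6}(\beta)$.*

*Proof.* The phases end by period $2L_1\le c_0$, and all scales are at most $c_0$. It therefore suffices to bound $2c_0$.

For $a\ge3$ we have $F_2(a)\ge a^2+7$. Hence $F_3(a)\ge F_2^{(3)}(a)\ge3D(a)$, and also $G_0(a)\le F_3(a)$. Suppose that $G_r\le F_m$ with $m\ge3$, and put $y=F_3(a)$. Then
$$G_{r+1}(a)\le F_m^{(y)}(y)=F_{m+1}(F_3(a))\le F_{m+2}(a).$$
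By induction $G_k\le F_{2k+3}$. Since $k\le c$, this gives $c_0\le F_{2k+4}(c)$.

By (2.1), $c\le2k^2\beta\le2^{2k+4}\beta\le F_{2k+4}(\beta)$. Two more applications of (2.1) yield $c_0\le F_{2k+5}(\beta)$ and $2c_0\le F_{2k+6}(\beta)$. ∎

**Lemma 3.3.** *Every outcome of the construction has $\mathrm{OPT}\le4k$.*

*Proof.* In the first period of each phase, order the $k$ items with urgent demands. This costs $2k$ in total. Add all other items of the $k$ groups to the last of these orders, at a cost of at most $k$.

A non-urgent demand of phase $p$ waits at most $2L_p$ periods and has scale at least $L_p^2$. Its penalty is at most $2/L_p\le1/k^2$, because $L_p\ge c\ge2k^2$. There are fewer than $k^3$ such demands, so the penalties sum to at most $k$. ∎

The next lemma is a variant of the discrepancy bound in [14]. We include its proof.

**Lemma 3.4.** *Let $D\ge2$, let $z$ be uniform on $\{D+1,\dots,2D\}$, and let $\delta$ be independent of $z$ and harmonic on $\{1,\dots,D\}$. For all $A\subseteq\{1,\dots,3D\}$ and $Z\subseteq\{D+1,\dots,2D\}$,*
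$$\big|\Pr[z+\delta\in A,\ z\in Z]-\Pr[z-\delta\in A,\ z\in Z]\big|\le\frac{15}{\ln D}.$$

*Proof.* Let $S(\theta)=\sum_{d=1}^D\sin(d\theta)/d$, and suppose that $0<\theta\le\pi$. The terms with $d\le1/\theta$ contribute at most 1 in absolute value. Any sum of consecutive values $\sin(d\theta)$ has absolute value at most $1/\sin(\theta/2)$. By Abel summation, the remaining terms therefore contribute at most $\theta/\sin(\theta/2)\le\pi$. Since $S$ is odd, $|S|\le1+\pi$ on $[-\pi,\pi]$.

Put $f(\theta)=\sum_{x\in A}e^{\mathrm ix\theta}$ and $g(\theta)=\sum_{y\in Z}e^{\mathrm iy\theta}$. The difference of the two probabilities equals
$$\frac1{D\,h_D}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\overline{f(\theta)}\,g(\theta)\cdot2\mathrm i\,S(\theta)\,d\theta .$$
By the Cauchy–Schwarz inequality and Parseval's identity, its absolute value is at most
$$\frac{2(1+\pi)\sqrt{|A||Z|}}{D\,h_D}\le\frac{2\sqrt3\,(1+\pi)}{h_D}\le\frac{15}{\ln D}.\qquad∎$$

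Now fix a deterministic policy with bandwidth $B$, a phase, and a group $\ell$. Condition on all earlier phases and on the draws for groups $1,\dots,\ell-1$ in this phase. This fixes the start of the phase, all bits sent before it, and the number $a=b_{\ell-1}$.

Let $\Pi$ be the transcript of the first $a$ periods of the phase, including calls and joins. The next phase does not begin during these periods. For $1\le j\le k$, let $P_j$ be the distribution of $\Pi$ given that $J=j$ in group $\ell$. Let $P_0$ be its distribution in the modified experiment in which *every* item $j$ of group $\ell$ receives the scale $a_{z+\delta_j}$.

**Lemma 3.5.** *For every $j$ and every set $E$ of transcripts, $|P_j(E)-P_0(E)|\le1/4$.*

*Proof.* The distribution of groups $\ell+1,\dots,k$ depends on the draws for group $\ell$ only through $z$. We may therefore draw in advance an outcome of these groups for each possible value of $z$. Fix these outcomes and all $\delta_{j'}$ with $j'\ne j$. It suffices to prove the bound after this conditioning, which does not change the distribution of $(z,\delta_j)$.

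The input of every item other than item $j$ of group $\ell$ is now a function of $z$, and this function is the same in both experiments. The input of item $j$ is a function of its grid index $x$. We have $x=z-\delta_j$ under $P_j$, and $x=z+\delta_j$ under $P_0$.

Consider running the policy on an arbitrary pair $(x,z)$. A given transcript occurs exactly when each of its bits is the one that its sender would send after the preceding bits. For item $j$ this is a condition on $x$, and for all other items it is a condition on $z$. So the pairs that produce the transcript form a product set $A\times Z$. By Lemma 3.4, its probabilities in the two experiments differ by at most $15/\ln D(a)$.

The bits of the items outside the $k$ groups are determined by the preceding bits. Hence at most $2^{k^2(B+2)a}\le2^{a^2}$ transcripts can occur, where we used $a\ge c$. Therefore
$$|P_j(E)-P_0(E)|\le\frac{15\cdot2^{a^2}}{2^{a^2+7}\ln2}<\frac14.\qquad∎$$

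**Lemma 3.6.** *Every deterministic policy with bandwidth $B$ has expected cost at least $k^2/2$.*

*Proof.* Number the periods of each phase from 1. To a phase and a group $\ell$ we charge:

- (i) the item costs of group $\ell$ in periods $1,\dots,b_{\ell-1}$ of the phase;
- (ii) the joint costs in periods $b_{\ell-1}+1,\dots,b_\ell$ of the phase;
- (iii) the penalty of the urgent demand that group $\ell$ receives in the phase.

No cost is charged twice. Condition as in Lemma 3.5. Let $p_j$ be the probability under $P_0$ that item $j$ of the group is ordered in the first $b_{\ell-1}$ periods, and let $\bar p$ be the average of $p_1,\dots,p_k$.

By Lemma 3.5, whatever the value of $J$, item $j$ is ordered in these periods with probability at least $p_j-1/4$. Each item costs $1/k$, so the expectation of (i) is at least $\bar p-1/4$.

By the same lemma, the urgent item is *not* ordered in these periods with probability at least
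$$\frac1k\sum_{j=1}^k\Big(1-p_j-\frac14\Big)=\frac34-\bar p.$$
Suppose that this happens. If the item is ordered by period $b_\ell$, then (ii) is at least 1. Otherwise its demand waits at least $b_\ell$ periods. This exceeds its scale, so (iii) is at least 1.

The expected charge is thus at least $1/2$ for each of the $k^2$ pairs of a phase and a group. ∎

A randomized policy is a distribution over deterministic ones. So on some outcome of the construction its expected cost is at least $k^2/2$. Together with Lemmas 3.2 and 3.3, this proves our main theorem.

**Theorem 3.1.** *Let $k\ge2$, $N\ge k^2$ and $T\ge F_{2k+6}(\beta)$. Every randomized policy with bandwidth $B$ has competitive ratio at least $k/8$, even if it knows $T$. This holds when all penalties are deadlines, and also when all penalties are linear.*

If the horizon is unrestricted, we may use any number $M\ge k$ of phases, with bases $G_k^{(M-p)}(c)$. The two costs are then at least $Mk/2$ and at most $4M$. An additive constant in the definition of competitiveness therefore does not remove the bound $\lfloor\sqrt N\rfloor/8$.

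For deterministic policies without messages a short horizon suffices. The argument is elementary and similar in spirit to the lower bound in [8].

**Theorem 3.2.** *For general penalties, every deterministic policy with bandwidth $0$ has competitive ratio at least $\min\{\lfloor\sqrt N\rfloor,T\}/2$.*

*Proof.* Let $m=\min\{\lfloor\sqrt N\rfloor,T\}$, $K_0=1$ and $K_i=0$. In each period $s\le m$, consider a demand whose penalty is $1/m$ in periods $s+1,\dots,m+1$ and infinite afterwards. If some item would call on receiving this demand, give it to that item alone. The policy then pays at least 1. Otherwise give it to all items. Nobody calls, and the policy pays at least $N/m\ge m$.

Suppose that the two cases occur $m_1$ and $m_2$ times, and put $V=m_1/m+m_2\ge1$. The policy pays at least $mV$. Ordering all items in each period of the second kind, and in period $m$, costs at most $V+1\le2V$. ∎

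## 4 The Online Algorithms

We now show that Theorem 3.1 is tight up to a constant factor. Our two algorithms divide time into *rounds*. Demands that arrive during a round are easy to handle: as their penalties grow they end the round at random, and this can be charged to the optimum. The difficulty lies with the items that are already waiting when a round starts. Each of them has a due date, and we cannot afford a separate joint order for each due date.

The algorithm SPLIT orders all cheap waiting items at once, as is done in the non-clairvoyant model [10, 13]. The algorithm SEARCH orders only the items that fall due first. It finds them by a sequence of increasingly fine scans, each of which costs one order. That order serves the items already known to be early, which leaves enough time for the next scan.

### 4.1 Algorithm Description

**Batches.** Each item $i$ divides its demands into batches by the balancing rule of [9]. An arriving demand enters the open batch of its item; a batch is opened if there is none. In each period $s$, after the arrivals and before any bits are sent, the open batch $Q$ *closes* if $\sum_{q\in Q}w_q(s+1)>K_i$. From then on its demands are *ripe*. Served demands stay in their batch, so the batches depend only on the instance. Every batch eventually closes.

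**Rounds and alarms.** A round has an even *origin* $t$. It consists of the periods from $t+1$ up to and including the first even period after $t$ in which an order is opened. That period is the origin of the next round. The first origin is 0, and a round may last forever.

An item *raises an alarm* in period $s$ by calling in period $s$ and, if $s$ is odd, also in period $s+1$. All other calls will be made in odd periods. Let $\tau$ denote the period of the first alarm of a round, with $\tau=\infty$ if there is none. If $\tau$ is finite, the round ends in period $\tau$ or $\tau+1$. The demands that arrive during the current round are *new*.

Both algorithms obey three rules. The terms used in the third are defined after the list.

> **Rule 1.** An item with an unserved ripe demand joins any order that is opened.
>
> **Rule 2.** In period $s$, let $\lambda_i(s)$ be the sum of $\Delta_q(s)$ over the new demands of item $i$ that have arrived so far, whether or not they have been served. Using a fresh coin, item $i$ raises a *penalty alarm* with probability $1-\exp(-\lambda_i(s)/K_0)$.
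>
> **Rule 3.** If the round reaches the due date $u_i$ of a carried item $i$ that has not yet been ordered in the round, then $i$ calls and joins.

An item is *carried* if it has an unserved demand at the end of the origin $t$. A round with a carried item is *busy*; the first round is not busy. An order was opened in period $t$, so by Rule 1 all unserved demands of a carried item lie in its open batch. We call the demands that are in this batch at the end of period $t$ *old*.

Let $s^*>t$ be the period in which this batch would close if no further demands arrived. The *due date* $u_i$ is the last odd period not exceeding $s^*$. Then $u_i>t$ and
$$\sum_{q\text{ old, of item }i}w_q(u_i)\le K_i.\tag{4.1}$$
Further arrivals can only bring the closing forward, so the batch closes by period $u_i+1$. Since $u_i$ is odd, we have:
$$\text{if the round contains period }u_i,\text{ then the batch closes during this round.}\tag{4.2}$$

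> **Algorithm SPLIT.** Follow Rules 1–3. In addition, every carried item with $K_i\le K_0/\sqrt N$ calls and joins in period $t+1$.

For the second algorithm, call the even periods $H_j=F_j(\beta)$, $j\ge1$, *checkpoints*. They make it unnecessary to know $T$.

> **Algorithm SEARCH.** Follow Rules 1–3. At every checkpoint, each item with an unserved demand raises an alarm and joins. In a round with origin $t$, let $k$ be the least index with $H_k>t$, and do the following.
>
> 1. Each carried item $i$ independently *marks* itself with probability $1-\exp(-K_i/K_0)$. Its *key* is $x_i=\min\{u_i,H_k\}$ if it is marked, and $x_i=H_k$ otherwise. It raises an alarm in period $x_i$ if the round lasts that long.
> 2. In period $t+1$, each carried item broadcasts $\min\{B,\lfloor(x_i-t)/4\rfloor\}$ in unary, and each other item broadcasts $B$. Let $b$ be the least value sent. All items set the *frontier* $a$ to $a_0=\max\{b,k+1\}$ and the *level* $r$ to $k$.
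> 3. In each odd period of the round, as long as $r\ge0$:
>    - (a) Every carried item with $x_i<t+4F_r(a)$ calls.
>    - (b) If no order is opened, all items replace $a$ by $F_r(a)$.
>    - (c) If an order is opened for any reason, every carried item with $u_i<t+4a$ that has not yet been ordered in the round joins. All items decrease $r$ by 1.

Only Step 2 uses free communication. If $B=0$, it sends nothing and sets $b=0$.

### 4.2 Analysis

We first bound the costs that the two algorithms have in common. Let $\Lambda$ be the sum, over all batches, of the cost $K_i$ of the batch's item.

**Lemma 4.1.** $\Lambda\le\mathrm{OPT}$.

*Proof.* Consider a batch of item $i$ that opens in period $s_0$ and closes in period $s_1$. Either the optimum orders $i$ in $[s_0,s_1]$, or it pays more than $K_i$ in penalties for this batch. The intervals of different batches of one item are disjoint. ∎

Let $n_1$ be the number of rounds in which a penalty alarm is raised in period $\tau$. Call a period $s$ *live* if no alarm was raised earlier in its round, and put $\lambda(s)=\sum_i\lambda_i(s)$. Given the past, a penalty alarm is raised in period $s$ with probability $p(s)=1-\exp(-\lambda(s)/K_0)$. Hence
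$$\mathbb E[n_1]=\mathbb E\sum_{s\text{ live}}p(s).\tag{4.3}$$

**Lemma 4.2.** *For both algorithms, $K_0\,\mathbb E[n_1]\le\mathrm{OPT}$.*

*Proof.* Call a period $s$ of a round with origin $t$ *covered* if the optimum places an order in $(t,s]$. Rounds are disjoint. So the number of rounds whose first alarm falls in a covered period is at most the number of orders of the optimum.

At the end of an uncovered period $s$, the optimum has served no new demand. It therefore accrues a penalty of at least $\lambda(s)\ge K_0\,p(s)$ in period $s$. Thus the uncovered periods contribute to (4.3) at most the total penalty of the optimum divided by $K_0$. ∎

**Lemma 4.3.** *For both algorithms, the penalties and the item costs caused by Rules 1 and 3 have total expectation at most $5\,\mathrm{OPT}$.*

*Proof.* A join under Rule 1 serves all remaining demands of some closed batch. By (4.2), Rule 3 is applied at most once per batch. The item costs are therefore at most $2\Lambda$.

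The demands of a batch of item $i$ accrue at most $K_i$ in the periods before the batch closes. This contributes at most $\Lambda$. By Rule 1, a ripe demand accrues a penalty only in a period without an order. Such a demand is either old or new.

An old demand is served by period $u_i$ if the round lasts that long. By (4.1), the old demands of item $i$ therefore accrue at most $K_i$ during the round. They can be ripe only in the round in which their batch closes. So ripe old demands contribute at most $\Lambda$.

Finally, a period without an order is live and has no penalty alarm. Given the past, the expected penalty accrued by ripe new demands in a live period $s$ is thus at most
$$\lambda(s)\exp(-\lambda(s)/K_0)\le K_0\,p(s).$$
(If $\lambda(s)=\infty$, an alarm is certain and they accrue nothing.) By (4.3), these demands contribute at most $K_0\,\mathbb E[n_1]$. The total is at most $4\Lambda+K_0\,\mathbb E[n_1]\le5\,\mathrm{OPT}$. ∎

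Since penalties are unbounded, the lemma also shows that every demand is served with probability 1.

**Theorem 4.1.** *SPLIT has bandwidth $0$ and is $(2\sqrt N+8)$-competitive.*

*Proof.* The alarms cost at most $2K_0n_1$. Every busy round follows a round that ended, so there are at most $n_1$ busy rounds. In each, the additional order in period $t+1$ costs at most $(1+\sqrt N)K_0$.

Every other order is called under Rule 3 by an item with $K_0<\sqrt N K_i$. This happens at most once per batch, so these joint costs sum to at most $\sqrt N\Lambda$. The theorem follows from Lemmas 4.1–4.3. ∎

We turn to SEARCH and write $\alpha=\alpha(T,B)$. No demand is unserved after period $H_\alpha\ge T$, so $k\le\alpha$ in every busy round. In a busy round let $X$ be the least key, so that $\tau\le X$. Let $n_2$ be the number of rounds in which $\tau=u_i$ for some marked item $i$.

**Lemma 4.4.** *There are at most $n_1+n_2$ busy rounds, and $K_0\,\mathbb E[n_2]\le\mathrm{OPT}$.*

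*Proof.* If a round ends and is counted by neither $n_1$ nor $n_2$, then its first alarm is at a checkpoint. Checkpoints are even, so this period is the next origin. All demands are served in it, and the next round is not busy. This proves the first claim.

For the second, condition on the history up to the origin of a busy round. Let $Y$ be the period of the first penalty alarm if the round were to continue forever. The probabilities in Rule 2 depend only on the instance and the origin. Hence $Y$ is independent of the marks, and $\tau=\min\{X,Y\}$.

For a carried item $i$, the event $\tau\ge u_i$ says that $Y\ge u_i$, that $H_k\ge u_i$, and that no item with a smaller due date is marked. It is independent of the mark of $i$. Thus
$$\Pr[\,i\text{ is marked and }\tau=u_i\,]\le\frac{K_i}{K_0}\Pr[\tau\ge u_i].$$
By (4.2), the event $\tau\ge u_i$ occurs at most once per batch. Summing over carried items and rounds gives $K_0\,\mathbb E[n_2]\le\Lambda\le\mathrm{OPT}$. ∎

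The next lemma shows that the search keeps ahead of the due dates.

**Lemma 4.5.** *In a busy round, at most $k+2$ orders are opened before period $\tau$.*

*Proof.* All these orders are in odd periods. Refer to period $t+2m-1$ as *slot* $m$. Call a slot a *hit* if Step 3 is executed in it with $X<t+4F_r(a)$. Each hit lowers the level, so there are at most $k+1$ hits.

Slot 1 is a hit. Indeed, if $b<B$ then $X-t<4(b+1)\le4F_k(a_0)$. If $b=B$ then $a_0\ge\beta$, and so $X\le H_k\le F_k(a_0)$.

Any order before $\tau$ that is not in a hit is called under Rule 3. Suppose that there is such an order. Let $\sigma=u_i$ be the period of the first one, where $i$ is an item that calls it. Consider the last hit before $\sigma$, and let $m$, $r$ and $a$ be its slot, level and frontier. Every earlier slot was either a hit or had no order, and a slot without an order raises the frontier. Hence
$$m\le(k+1)+(a-a_0)\le a.$$
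Item $i$ did not join in slot $m$, and $u_i$ is odd. So $\sigma\ge t+4a+1$. Since $m+a\le2a$, the slots $m+1,\dots,m+a$ all precede $\sigma$, and none of them has an order.

If $r\ge1$, these $a$ slots raise the frontier to $F_{r-1}^{(a)}(a)=F_r(a)$. The absence of a call in the last of them gives $X\ge t+4F_r(a)$, although slot $m$ was a hit. Therefore $r=0$, and $\tau\le X\le t+4a+3\le\sigma+2$. No odd period lies strictly between $\sigma$ and $\tau$, so only one order before $\tau$ is not in a hit. ∎

**Lemma 4.6.** *The expected item cost caused by Step 3(c) is at most $(2\alpha+4)\,\mathrm{OPT}$.*

*Proof.* Throughout a busy round, either $a=k+1$ or $t+4a\le X$. This holds initially because $4b\le X-t$, and Step 3(b) preserves it. Hence an item that joins in Step 3(c) has $u_i<X$ or $u_i<t+4(k+1)$. It joins in this way at most once per round.

Consider the items with $u_i<X$, and condition on the history up to the origin. List the carried items by due date, and let $S_i$ be the total item cost of the list up to and including $i$. If $u_i<X$, then no item in this prefix is marked. The expected cost of the items with $u_i<X$ is therefore at most
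$$\sum_iK_i\exp(-S_i/K_0)\le\int_0^\infty\exp(-y/K_0)\,dy=K_0 .$$
By Lemmas 4.2 and 4.4, the sum over all busy rounds has expectation at most $2\,\mathrm{OPT}$.

If $u_i<t+4(k+1)$, then the batch of $i$ closes in the interval $(t,\,t+4(\alpha+1)]$. For a given batch, at most $2(\alpha+1)$ even origins have this property. These joins cost at most $2(\alpha+1)\Lambda$. ∎

**Theorem 4.2.** *SEARCH has bandwidth $B$ and is $(5\alpha(T,B)+17)$-competitive.*

*Proof.* In a round that is not busy, orders are opened only by alarms. A round counted by $n_1$ or $n_2$ has at most two orders from period $\tau$ on. Every other round that ends does so with a single alarm order, at one of the first $\alpha$ checkpoints. By Lemmas 4.4 and 4.5, the number of orders is at most $(\alpha+4)(n_1+n_2)+\alpha$. The expected joint cost is thus at most $(2\alpha+8)\,\mathrm{OPT}+\alpha K_0$.

The optimum pays $K_0$ at least once, and pays $K_i$ at least once for every item that has a demand. So the term $\alpha K_0$ and the joins at checkpoints together cost at most $\alpha\,\mathrm{OPT}$. Adding the bounds of Lemmas 4.3 and 4.6 gives the ratio
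$$(2\alpha+8)+\alpha+5+(2\alpha+4)=5\alpha+17.\qquad∎$$

**Theorem 4.3.** *For all $N,T\ge1$ and $B\ge0$, the optimal competitive ratio of randomized policies with bandwidth $B$ is $\Theta(\min\{\sqrt N,\alpha(T,B)\})$, with absolute constants. The upper bound is attained by a policy that does not know $T$.*

*Proof.* Let $k=\min\{\lfloor\sqrt N\rfloor,\lfloor(\alpha-7)/2\rfloor\}$. If $k\ge2$, then $2k+6<\alpha$ gives $F_{2k+6}(\beta)<T$, and Theorem 3.1 shows that the ratio is at least $k/8$. Otherwise $\min\{\sqrt N,\alpha\}$ is bounded by a constant, and the lower bound is trivial.

For the upper bound, let $j=\lceil\sqrt N\rceil$. Run SEARCH through period $H_j$, at the end of which no demand is waiting. Then start SPLIT afresh on the later demands. Each of the two parts of the instance has optimal cost at most OPT. By Theorem 4.2, the first part has expected cost at most $(5\min\{\alpha,j\}+17)\,\mathrm{OPT}$. The second part is empty unless $\alpha>j$, and by Theorem 4.1 it has expected cost at most $(2\sqrt N+8)\,\mathrm{OPT}$. ∎
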